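# Graph-Independent Regret for Distributed Adversarial Bandits: A Provisional-Feedback Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed adversarial bandits, $N$ agents on a graph receive bandit feedback on their own losses but are judged on the average loss of the network. With $K$ arms and horizon $T$, the known minimax regret $\widetilde\Theta(\sqrt{(\rho^{-1/2}+K/N)T})$ deteriorates as the spectral gap $\rho$ shrinks. We show that this deterioration comes from a vanishing fraction of the ways of placing the loss sequences on the nodes. For every connected graph and every collection of $N$ adversarial loss sequences, on all but an inverse-polynomial fraction of placements, every agent has regret $\widetilde O(\sqrt{(1+K/N)T+K})$. For $T\ge K$ this is the optimal rate of a centralized learner, even when the diameter exceeds the horizon. The result follows from a bound of $\widetilde O(\sqrt{(\sigma^2+K/N)T+K})$ for a fixed placement, where $\sigma$ measures how quickly local averages approach the global one. A lower bound matches it in all four parameters.

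## 1 Introduction

Distributed online learning asks a network of agents to compete with the best action for their average loss, although each agent sees only its own losses and talks only to its neighbors. A central goal of the area is to determine what the network costs relative to a learner that receives every observation at once.

The accepted answer involves the spectral gap $\rho$. Wan et al. (2024) proved that the full-information rate is $\widetilde\Theta(\rho^{-1/4}\sqrt T)$. Improving on Yi and Vojnović (2023), Qiu, Zhang and Cesa-Bianchi (2026) proved that the bandit rate is $\widetilde\Theta(\sqrt{(\rho^{-1/2}+K/N)T})$. Throughout, tildes hide powers of $\log(NKT)$.

On a path, $\rho^{-1/2}$ is of order at least $N$. The bandit bound then says nothing once $N\ge T$, and adding agents eventually hurts. However, the hard instances use two separate powers: the adversary chooses the loss sequences, and it also chooses where each one sits. In many networks the wiring is unrelated to the data. This leads us to ask:

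<p align="center"><i>What does the network cost when the losses are adversarial but their placement is not?</i></p>

**Contributions and technical challenges.** For $T\ge K$, we prove that it costs only logarithmic factors, on every connected graph. Call an instance $\sigma$-balanced if the local averages computable in $n$ rounds are within $\sigma/\sqrt n$ of the global average. Theorem 3 bounds the regret of every agent by
$$\widetilde O\Big(\sqrt{(\sigma^2+K/N)T+K}\Big).$$
Every instance has $\sigma^2=\widetilde O(\rho^{-1/2})$, which recovers the known rate for $T\ge K$. Almost every placement has $\sigma^2=\widetilde O(1)$ (Corollary 7). Theorem 8 gives matching lower bounds.

A reduction to delayed feedback does not give this result. Even for $\sigma=1$, waiting $n$ rounds and accepting the resulting estimate yields $\sqrt{nT}+T/\sqrt n\ge T^{3/4}$. Our agents instead act on rough estimates immediately and keep revising them. This creates three difficulties.

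1. *Revisions can be timed against the learner.* We modify Hedge so that it earns negative regret whenever it moves, at every dyadic time scale. These terms pay for the revisions.
2. *Nearby agents provide few samples per arm.* Plugging their estimates into exponential weights creates a persistent bias. We remove it by rejection sampling with many nearly independent copies of the estimates.
3. *A rarely explored arm can recover.* Its past loss is then known only roughly. We arrange to profit from the recovery before the arm matters, and use the profit to pay for lower precision.

The algorithm runs in polynomial time and sends $\widetilde O(K)$ numbers per edge and round. It averages along precomputed spanning trees rather than through a fixed gossip matrix, and it takes $\sigma$ as an input. Our lower bounds allow arbitrary messages. The power of the logarithm in the upper bound is large, and we have not optimized it.

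### 1.1 Related works

**Distributed optimization beyond the spectral gap.** Neglia et al. (2020) and Vogels et al. (2022) explain why topology can matter less than the spectral gap suggests, for randomly split or homogeneous data. Berthier et al. (2018) study this effect for averaging. Dandi et al. (2022) and Le Bars et al. (2022) measure heterogeneity after local mixing, and our balance condition is a multiscale relative of their measures. These works concern static objectives.

**Cooperative bandits.** When all agents have identical losses, Cesa-Bianchi et al. (2016) obtain average regret $\widetilde O(K^{1/4}\sqrt T)$ on large connected graphs. Bar-On and Mansour (2019) obtain individual bounds in terms of the degree. Barnea et al. (2024) remove the diameter for stochastic losses. Our losses are both adversarial and heterogeneous.

**Delayed and evolving feedback.** Bar-On and Mansour (2024) study observations that change over time. We need a different guarantee from the delay-type bounds there, because our running totals can be wrong by $\sqrt T$ in most rounds. The use of separate learners for odd and even blocks follows Joulani et al. (2013) and Qiu et al. (2026).

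**Sources of the techniques.** Our dyadic windows resemble those of Dwork et al. (2010). Retaining negative Bregman terms is familiar from Rakhlin and Sridharan (2013), and our way of creating them resembles the multipliers of Zames and Falb (1968). Negative variance terms appear in van der Hoeven et al. (2022). Spending negative regret appears in Agarwal et al. (2017) and Peng and Rubinstein (2023). Estimating an acceptance probability through its power series goes back to Bhanot and Kennedy (1985).

## 2 Preliminaries

The agents are the vertices $V=[N]$ of a known connected graph of diameter $D$. We assume $N,K,T\ge2$. For a distribution $p$ and a vector $x$, $\operatorname{Var}_p(x)$ denotes the variance of $x(k)$ under $k\sim p$.

**Distributed $K$-armed bandits.** An oblivious adversary fixes losses $\ell_t(i,k)\in[0,1]$. In round $t$, agent $i$ plays $A_t(i)$, observes $\ell_t(i,A_t(i))$, and exchanges messages with its neighbors. With $\bar\ell_t(k)=\frac1N\sum_j\ell_t(j,k)$, the regret is
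$$\mathrm{Reg}_T=\max_{i\in V}\ \mathbb E\sum_{t=1}^T\bar\ell_t(A_t(i))-\min_k\sum_{t=1}^T\bar\ell_t(k).$$
The expectation is over the agents' coins. By appending zero losses we may assume $T=2^H$.

**Averaging protocol.** Agents compute averages over cells of increasing size. The following lemma is proved in Appendix A.

**Lemma 1.** *Every connected graph has nested partitions $\mathcal C_1,\mathcal C_2,\mathcal C_4,\dots$ of $V$, with at most $2N$ distinct cells, such that:*

- *$\mathcal C_1$ consists of singletons, and $\mathcal C_n=\{V\}$ for $n\ge2D$.*
- *Every cell $C\ne V$ of $\mathcal C_n$ has $|C|\ge n/18$.*
- *The members of each cell of $\mathcal C_n$ can learn the average of their vectors within $n$ rounds. For each $n$, starting one such computation every round costs $O(1)$ vectors per edge and round.*

We fix these partitions and write $C_n(i)$ for the cell of $\mathcal C_n$ containing $i$.

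**Balanced instances.** For $\sigma\ge1$, an instance is *$\sigma$-balanced* if
$$\Big|\frac1{|C|}\sum_{j\in C}\ell_t(j,k)-\bar\ell_t(k)\Big|\le\frac{\sigma}{\sqrt n}\qquad\text{for all }t,k,n\text{ and }C\in\mathcal C_n. \tag{1}$$

## 3 Distributed $K$-armed Bandits: A Reduction to Provisional Feedback

### 3.1 Learning from provisional feedback

Consider $d$ experts with true loss vectors $x_1,x_2,\dots$. The learner sees only *versions* $x_s^h$ of $x_s$. Version $0$ arrives at the end of step $s$, and version $h\ge1$ arrives $2^h$ steps later.

Let $\lfloor t\rfloor_h=2^h\lfloor t/2^h\rfloor$. Put $r_0(t)=t$, and $r_h(t)=\max\{0,\lfloor t\rfloor_h-2^h\}$ for $h\ge1$. The *windows*
$$S_h(t)=\{s:\ r_{h+1}(t)<s\le r_h(t)\},\qquad h=0,\dots,H,$$
partition $[t]$. The window $S_h(t)$ has at most $3\cdot2^h$ steps and depends on $t$ only through $\lfloor t\rfloor_h$. Version $h$ of each of its steps has arrived by the end of step $t$.

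> **Algorithm 1: Anchored Hedge with rate $\eta$.** Start with $y_0=0$ and $p_0$ uniform. After step $t$:
> 1. Form the provisional total $Z_t=\sum_{h=0}^H\sum_{s\in S_h(t)}x_s^h$.
> 2. Solve $\frac34y_t+\frac1{4H}\sum_{h=1}^Hy_{\lfloor t\rfloor_h}=Z_t$ for the score vector $y_t$.
> 3. Use $p_t\propto\exp(-\eta y_t)$ in step $t+1$.

Define the window errors and the potential by
$$\delta_t^h=\sum_{s\in S_h(t)}(x_s^h-x_s),\qquad \Phi(y)=-\frac1\eta\ln\Big(\frac1d\sum_a e^{-\eta y(a)}\Big).$$
Note that $\Phi(y)\le\min_ay(a)+(\ln d)/\eta$.

**Lemma 2.** *Let $m\le T$, $x_t\in[0,b]^d$ and $\eta b\le1/2$. For arbitrary versions,*
$$\sum_{t=1}^m\langle p_{t-1},x_t\rangle\le\Phi\Big(\sum_{t=1}^mx_t\Big)+2\eta\sum_{t=1}^m\operatorname{Var}_{p_{t-1}}(x_t)+2H\eta\sum_{h=0}^H\ \sum_{\substack{0<t<m\\2^h\mid t}}\|\delta_t^h\|_\infty^2. \tag{2}$$
*Moreover, $y_t=\sum_{s\le t}\gamma_{t,s}Z_s$ for deterministic scalars with $\sum_s|\gamma_{t,s}|\le2$.*

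If each version $h$ has error at most $\sigma2^{-h/2}$, the last term is $O(\eta H^2\sigma^2T)$. This already settles the full-information problem. The proof is in Appendix A.

### 3.2 The bandit algorithm

Let $L=\lceil C_0\ln(NKT)\rceil$ for a sufficiently large absolute constant $C_0$. Let $B$ be the least power of two with
$$B^2\ge(\sigma^2+K/N)T+K. \tag{3}$$
We may assume $B\le T/2$, since otherwise our bound is trivial. Set
$$\lambda_0=L^{18}B,\qquad \alpha=L^{-4},\qquad M=2L^2,\qquad \alpha'=\frac{\alpha}{M+1}.$$

**Blocks and teams.** Divide time into blocks of $B$ rounds, and run independent copies of the algorithm on the odd and the even blocks. We describe one copy and call its blocks *steps* $\tau=1,\dots,T/(2B)$. Let $x_\tau\in[0,B]^K$ be the sum of $\bar\ell_t$ over step $\tau$.

A *team* is a cell of $\mathcal C_B$. One member draws the team's random numbers and distributes them a block in advance. An initial idle block for this purpose costs at most $B$. In each step the team agrees on an exploration distribution $\mu$ and a pair of arms $J=(J_1,J_2)$.

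> **Algorithm 2: One step of agent $i$.** Start Algorithm 1 on two experts with $\eta=1/B$. In each round, with $p$ its current distribution:
> 1. With probability $\alpha$, *explore*: draw a uniform *color* $c\in\{0,\dots,M\}$ and play an arm drawn from $\mu$.
> 2. Otherwise, choose an index $v\in\{1,2\}$ with probability $\frac14+\frac12p(v)$ and play $J_v$.
> 3. Form importance-weighted estimates of the local losses of the two indices, using only plays from line 2. Their average over $C_{2^h}(i)$ is version $h$ of this round.

For each color, define
$$\hat\ell_t^c(j,k)=\frac{\ell_t(j,k)\,\mathbb 1\{j\text{ explores }k\text{ with color }c\text{ in round }t\}}{\alpha'\mu(k)},$$
where $\mu$ is the distribution used by $j$ and $0/0=0$. Let $z_\tau^{c,h}(k)$ be the sum of these estimates over step $\tau$, averaged over $C_{B2^h}(i)$. This quantity is common to the team. Consecutive steps are separated by a block, so it arrives in time to serve as version $h$ of step $\tau$.

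Color $0$ is the *pilot*. It alone controls exploration and divides the steps into *phases*.

> **Algorithm 3: The decisions of a team.** Start with base $\theta=\lambda_0$, $\tau_0=0$ and $\hat g_0=\hat\Gamma_0=0$. In step $\tau$:
> 1. Give the *scales* $\lambda\in\{2\theta,4\theta,\dots,2^L\theta\}$ probabilities $w(\lambda)\propto1/\lambda$.
> 2. Let $A_\tau^\lambda=\{k:\hat\Gamma_{\tau-1}(k)\le\lambda\}$, or $[K]$ if this set is empty. Let $\mu_\tau=\sum_\lambda w(\lambda)\,\mathrm{Unif}(A_\tau^\lambda)$.
> 3. Draw $\lambda\sim w$, obtain a pair $J_\tau^\lambda$ from Algorithm 4, and run Algorithm 2.
> 4. Compute $\hat X_\tau=\sum_h\sum_{s\in S_h(\tau)}z_s^{0,h}$, the gaps $\hat g_\tau(k)=\hat X_\tau(k)-\min\hat X_\tau$, and $\hat\Gamma_\tau(k)=\max_{s\le\tau}\hat g_s(k)$.
> 5. If $\hat g_s(k)-\hat g_\tau(k)\ge(\theta+\hat\Gamma_\tau(k))/L$ for some $k$ and some $s\in[\tau_0,\tau]$, end the phase: double $\theta$ and set $\tau_0=\tau$.

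An *expert* at scale $\lambda$ is a triple $a=(k,s,k')$ with $0\le s\le T/(2B)$. It recommends $k$ up to step $s$ and $k'$ afterwards. A recommendation outside $A_\tau^\lambda$ is replaced by the smallest member of that set. We write $a_\tau$ for the resulting arm. There are at most $K^2T$ experts.

> **Algorithm 4: Sampling a pair at scale $\lambda$.** Put $\eta=L^5/\lambda$.
> 1. For each color $c$, run Algorithm 1 over the experts on the completed steps of the current phase, renumbered from 1. Version $h$ of the loss of $a$ in step $s$ is $z_s^{c,h}(a_s)$ if $B2^h\le N$, and $z_s^{0,h}(a_s)$ otherwise. Call the resulting scores $y^c$.
> 2. Split the colors $1,\dots,M$ into $2L$ groups of size $L$, one for each *trial*. The trial with colors $c_1,\dots,c_L$ proposes an expert $a$ with probability proportional to $e^{-\eta y^0(a)}$. It sets $u_c=\eta(y^0(a)-y^c(a))$ for its colors and accepts with probability
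> $$\frac12\sum_{r=0}^L\frac{u_{c_1}\cdots u_{c_r}}{r!},\qquad\text{clipped to }[0,1].$$
> 3. Take the first accepted expert among the first $L$ trials, and the first among the last $L$ trials, using a fixed default if none is accepted. Return their current recommendations.

**Theorem 3.** *On every connected graph and every $\sigma$-balanced instance, this algorithm satisfies*
$$\mathrm{Reg}_T=O(L^{16}B)=\widetilde O\Big(\sqrt{(\sigma^2+K/N)T+K}\Big).$$

**Proof sketch of Theorem 3.** There are three ingredients, all proved in Appendix B. The first shows that learning within a step does better than the average of the two arms. Define
$$f_\tau(J)=\frac{x_\tau(J_1)+x_\tau(J_2)}2-\frac{(x_\tau(J_1)-x_\tau(J_2))^2}{32B}.$$

**Lemma 4.** *Given the past and the team's pair $J$, the expected global loss of each member in step $\tau$ is at most $\alpha\langle\mu_\tau,x_\tau\rangle+(1-\alpha)f_\tau(J)+O(\sigma^2L^2)$.*

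The second ingredient compares the pilot with the true quantities
$$X_\tau=\sum_{s\le\tau}x_s,\qquad g_\tau(k)=X_\tau(k)-\min X_\tau,\qquad \Gamma_\tau(k)=\max_{s\le\tau}g_s(k).$$
Let $\mathcal F$ be the $\sigma$-field recording which plays have color $0$, and their arms, over the whole horizon. The exploration distributions, phases and expert recommendations are all $\mathcal F$-measurable.

**Lemma 5.** *There is an event $\mathcal E\in\mathcal F$ of probability at least $1-1/T$ on which the following hold, for every team and each of its phases $(\tau_0,\tau_1]$ with base $\theta$.*

*(a) $\Gamma_\tau(k)\le\theta+2g_\tau(k)$ for all $k$ and all $\tau\le\tau_1$.*

*(b) For every step $\tau$ and scale $\lambda$ of the phase, $A_\tau^\lambda$ contains all arms with $\Gamma_{\tau-1}(k)\le\lambda/2$, and the fallback $[K]$ is not used. Each $k\in A_\tau^\lambda$ has $g_\tau(k)\le2\lambda$, and has $\mu_\tau(k)\ge\lambda_0/(8K\lambda)$ in every team.*

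*(c) If $(k,s)$ triggers the end of the phase, then $g_s(k)-g_{\tau_1}(k)\ge(\theta+\Gamma_{\tau_1}(k))/(2L)$.*

The third ingredient shows that each scale competes with its experts.

**Lemma 6.** *On $\mathcal E$, for every team, phase $(\tau_0,\tau_1]$ and scale $\lambda$ of that phase,*
$$\sum_{\tau=\tau_0+1}^{\tau_1}\mathbb E\big[f_\tau(J_\tau^\lambda)\mid\mathcal F\big]\le\min_a\sum_{\tau=\tau_0+1}^{\tau_1}x_\tau(a_\tau)+\frac{\lambda}{L^3}.$$

A phase with base $\theta$ therefore costs $O(\theta/L^2)$. If the test ends it, some arm has gained on the leader, and the expert that switches to that arm earns the team $\Omega(\theta/L)$. This pays for the next phase, so only the first phase contributes to the regret.

## 4 Bounds for Random and Worst-Case Placements

Fix any $N$ loss sequences. A *placement* is a bijection from these sequences to the nodes. It does not affect $\bar\ell_t$, and the agents do not know it.

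**Corollary 7.** *Fix a connected graph, $N$ loss sequences and $\delta\in(0,1)$. Run the algorithm with $\sigma^2=9\ln(4NKT/\delta)$. For at least a $1-\delta$ fraction of the placements,*
$$\mathrm{Reg}_T=\widetilde O\Big(\sqrt{\big(\ln(e/\delta)+K/N\big)T+K}\Big).$$

*Proof.* Under a uniform placement, a cell $C\ne V$ holds a sample drawn without replacement. Let $n$ be the largest index with $C\in\mathcal C_n$. By Hoeffding (1963), condition (1) fails for given $t,k$ with probability at most $2e^{-2|C|\sigma^2/n}\le2e^{-\sigma^2/9}$. Take a union bound over the at most $2NKT$ triples $(C,t,k)$ and apply Theorem 3. ∎

The guarantee tolerates tampering. Suppose the adversary sees the placement and then overwrites the losses of $r$ nodes. For $C\neq V$, each of the two averages in (1) moves by at most $\min\{1,r/|C|\}\le\sqrt{18r/n}$. Hence it suffices to increase $\sigma$ by $O(\sqrt r)$.

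At the other extreme, Lemma 1 shows that every instance is $\sqrt{2D}$-balanced. The standard bound $D=O(\rho^{-1/2}\log N)$ (Chung et al., 1994) then recovers the rate of Qiu et al. (2026) for $T\ge K$.

## 5 Lower Bound

**Theorem 8.** *The following hold for every algorithm, whatever the size of its messages.*

*(i) On every connected graph, some instance with identical local losses has*
$$\mathrm{Reg}_T=\Omega\Big(\min\Big\{T,\sqrt{(1+K/N)T}\Big\}\Big).$$

*(ii) On the path, for every $1\le\sigma\le\sqrt N$, some $\sigma$-balanced instance has*
$$\mathrm{Reg}_T=\Omega\Big(\min\Big\{T,\sqrt{(\sigma^2+K/N)T+K}\Big\}\Big).$$

The proof is in Appendix C. Identical local losses are unaffected by placement. So for $T\ge K$, the minimax regret under random placement is $\widetilde\Theta(\sqrt{(1+K/N)T})$ on every connected graph. Part (ii) shows that no term of Theorem 3 can be removed. We leave open the sharp logarithmic factors, adaptation to unknown $\sigma$, and an implementation with a fixed gossip matrix.

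## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501, 2024.
- Y. Bar-On, Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. arXiv:1907.03346, 2019.
- Y. Bar-On, Y. Mansour. Non-stochastic bandits with evolving observations. arXiv:2405.16843, 2024.
- R. Berthier, F. Bach, P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531, 2018.
- G. Bhanot, A. Kennedy. Bosonic lattice gauge theory with noise. Phys. Lett. B, 1985.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. COLT, 2016.
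- F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.
- Y. Dandi, A. Koloskova, M. Jaggi, S. Stich. Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477, 2022.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, A.-M. Kermarrec. Refined convergence and topology learning for decentralized SGD with heterogeneous data. arXiv:2204.04452, 2022.
- G. Neglia, C. Xu, D. Towsley, G. Calbi. Decentralized gradient methods: does topology matter? arXiv:2002.12688, 2020.
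- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
- M. Sekanina. On an ordering of the set of vertices of a connected graph. Publ. Fac. Sci. Univ. Brno, 1960.
- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
- D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. NeurIPS, 2022.
- T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. arXiv:2206.03093, 2022.
- Y. Wan, T. Wei, M. Song, L. Zhang. Nearly optimal regret for decentralized online convex optimization. COLT, 2024.
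- J. Yi, M. Vojnović. Doubly adversarial federated bandits. ICML, 2023.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

## Appendix A. Auxiliary Results

We use Freedman's inequality (1975) in the following form. Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2vz}+bz$ in absolute value with probability at most $2e^{-z}$.

### A.1 Proof of Lemma 1

We use the classical ordering of Sekanina (1960). Traverse a spanning tree depth-first. List a vertex of even depth on its first visit, and a vertex of odd depth on its last visit. Every move starting at odd depth lists one of its endpoints, and every second move is of this kind. Consecutive vertices in the list are therefore at most three moves apart.

Split the list recursively into nearly equal halves, producing fewer than $2N$ pieces. For $n<2D$, let $\mathcal C_n$ consist of the maximal pieces of size at most $\max\{1,n/6\}$. A piece other than $V$ has at least a third of the size of its parent, which gives $|C|\ge n/18$.

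A forward pass to sum and a backward pass to distribute take at most $6(|C|-1)\le n$ rounds. The traversal uses each edge twice, so pipelined passes put $O(1)$ vectors on an edge per round. For $n\ge2D$, take $\mathcal C_n=\{V\}$, and sum and distribute along a breadth-first tree. ∎

### A.2 Proof of Lemma 2

The defining equation gives $\frac34\|y_t\|_\infty\le\|Z_t\|_\infty+\frac14\max_{s\le t}\|y_s\|_\infty$. Hence $\max_{s\le t}\|y_s\|_\infty\le2\max_{s\le t}\|Z_s\|_\infty$. The map from $Z$ to $y$ is linear and acts identically on each coordinate, which proves the last claim.

For (2), extend the run to time $T$. Put $x_t=0$ for $t>m$, and $\delta_t^h=0$ at all multiples $t\ge m$ of $2^h$. Define
$$Z_t=\sum_{s\le t}x_s+\sum_{h=0}^H\delta^h_{\lfloor t\rfloor_h}.$$
This agrees with the algorithm for $t<m$, and it gives $y_T=Z_T=\sum_{t\le m}x_t$.

Let $\omega_0=3/4$ and $\omega_h=1/(4H)$ for $h\ge1$, so that $\sum_h\omega_h=1$. Let $\mathcal D_h$ be the set of pairs $(s,t)$ of consecutive multiples of $2^h$ in $[0,T]$. Subtracting consecutive defining equations gives
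$$Z_t-Z_{t-1}=\sum_{h:\,2^h\mid t}\omega_h\,(y_t-y_{t-2^h}).$$
Direct substitution gives $\langle p_t,y_t-y_s\rangle=\Phi(y_t)-\Phi(y_s)-\frac1\eta\mathrm{KL}(p_t\|p_s)$. The potential telescopes separately for each $h$, and $\Phi(0)=0$, so
$$\sum_{t=1}^T\langle p_t,Z_t-Z_{t-1}\rangle=\Phi(y_T)-\sum_h\frac{\omega_h}\eta\sum_{(s,t)\in\mathcal D_h}\mathrm{KL}(p_t\|p_s).$$
Since $\delta_0^h=\delta_T^h=0$, summation by parts shows that the left side also equals
$$\sum_t\langle p_t,x_t\rangle-\sum_h\sum_{(s,t)\in\mathcal D_h}\langle p_t-p_s,\delta_s^h\rangle.$$
Combine these identities and use $\omega_0\ge\frac12+\frac1{4H}$:
$$\begin{aligned}\sum_t\langle p_{t-1},x_t\rangle\le\Phi(y_T)&+\sum_t\Big[\langle p_{t-1}-p_t,x_t\rangle-\frac{\mathrm{KL}(p_t\|p_{t-1})}{2\eta}\Big]\\&+\sum_h\sum_{(s,t)\in\mathcal D_h}\Big[\langle p_t-p_s,\delta_s^h\rangle-\frac{\mathrm{KL}(p_t\|p_s)}{4H\eta}\Big].\end{aligned}$$

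By the variational formula for relative entropy, the first bracket is at most
$$\frac1{2\eta}\ln\mathbb E_{a\sim p_{t-1}}\exp\big(-2\eta\,(x_t(a)-\langle p_{t-1},x_t\rangle)\big).$$
This is at most $2\eta\operatorname{Var}_{p_{t-1}}(x_t)$, because $e^z\le1+z+z^2$ for $|z|\le1$. By Pinsker's inequality, the second bracket is at most
$$\max_{r\ge0}\Big(r\|\delta_s^h\|_\infty-\frac{r^2}{8H\eta}\Big)=2H\eta\|\delta_s^h\|_\infty^2.\qquad∎$$

## Appendix B. Omitted Proof Details for Distributed $K$-armed Bandits

We take $C_0$ large enough that $H+2\le L/4$, that $L$ exceeds the absolute constants below, and that each union bound involves at most $e^L$ events. Put $\zeta=L^{-7}$.

### B.1 Proof of Lemma 4

Apply Lemma 2 with $m=B$, $b=1$ and true vectors $(\bar\ell_t(J_1),\bar\ell_t(J_2))$. The cells used lie inside the team, so all their members estimate the same pair. Each index is chosen with probability at least $1/5$. The local estimates are therefore unbiased and lie in $[0,5]$.

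Each coordinate of $\delta_t^h$ has two parts: a bias, which is at most $3\sigma2^{h/2}$ by (1), and a sum of at most $3\cdot2^h$ martingale differences bounded by $5$. Thus $\mathbb E\|\delta_t^h\|_\infty^2=O(\sigma^22^h)$. With $\eta=1/B$, the last two terms of (2) have expectation $O(\sigma^2L^2)$.

Write $\Delta=x_\tau(J_1)-x_\tau(J_2)$. Since $\ln\cosh z\ge z^2/4$ for $|z|\le1/2$, the potential term is
$$\frac{x_\tau(J_1)+x_\tau(J_2)}2-B\ln\cosh\frac{\Delta}{2B}\le\frac{x_\tau(J_1)+x_\tau(J_2)}2-\frac{\Delta^2}{16B}.$$
Line 2 of Algorithm 2 mixes $p$ equally with the uniform distribution, which gives $f_\tau(J)$. Exploration contributes $\alpha\langle\mu_\tau,x_\tau\rangle$. ∎

### B.2 Concentration of window sums

Call a pair $(t,j)$ a *slot*. Give each slot independent coins for its decision to explore, its color, and its exploratory arm. The exploration distributions depend only on earlier pilot plays. Hence, given $\mathcal F$, the estimates of nonzero colors are independent across slots. For $c\ge1$ and $\mu(k)>0$,
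$$\mathbb E[\hat\ell_t^c(j,k)\mid\mathcal F]=\tilde\ell_t(j,k):=\frac{\ell_t(j,k)\,\mathbb 1\{(t,j)\text{ is not a pilot play}\}}{1-\alpha'}.$$

Fix $n=B2^h\le T$, a cell $C\in\mathcal C_n$, and a set $S$ of at most $3\cdot2^h$ consecutive steps. For $s\in S$, let $a_s$ be an arm determined by the pilot plays before step $s$. For a table $u$, define the *window sum*
$$W(u)=\frac1{|C|}\sum_{s\in S}\ \sum_{t\text{ in step }s}\ \sum_{j\in C}u_t(j,a_s).$$
For a fixed number $\lambda\ge\lambda_0$, let $W_\lambda(u)$ retain only the terms for which the team of $j$ has $\mu_s(a_s)\ge\lambda_0/(8K\lambda)$. By (1) and (3),
$$\Big|W(\ell)-\sum_{s\in S}x_s(a_s)\Big|\le3\sigma\sqrt n\le\zeta\lambda_0\sqrt{n/T}. \tag{4}$$

**Lemma 9.** *Each of the following fails with probability at most $2e^{-L^4}$. In (iii) the probability is conditional on $\mathcal F$.*

*(i) $|W_\lambda(\hat\ell^0-\ell)|\le\zeta\lambda$, with the stronger bound $\zeta\lambda\sqrt{n/T}$ when $n>N$.*

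*(ii) $|W(\tilde\ell-\ell)|\le\zeta\lambda_0\sqrt{n/T}$.*

*(iii) $|W_\lambda(\hat\ell^c-\tilde\ell)|\le\zeta\lambda$, for a given $c\ge1$.*

*Proof.* Put $Q=8\lambda/(\alpha'\lambda_0)\ge1$. The sums in (i) and (iii) are martingales over slots. Their increments are at most $QK/|C|$, and their total conditional variance is at most $6nQK/|C|$. Recall that $|C|\ge\min\{n,N\}/18$ and $B\le n\le T$.

- If $n\le N$, use $K\le B^2$. The increments are $O(QB)$ and the variance is $O(QB^2)$.
- If $n>N$, use $K/N\le B^2/T$. The increments are $O(QB\sqrt{n/T})$ and the variance is $O(QB^2n/T)$.

Freedman's inequality bounds the sum by $O(L^4QB)$, with an extra factor $\sqrt{n/T}$ in the second case. Since $1/\alpha'\le3L^6$, we have $L^4QB\le24L^{-8}\lambda$. This proves (i) and (iii).

In (ii) the increments are at most $1$ and the variance is at most $3n$. The deviation is therefore $O(L^4\sqrt n)=O(L^4B\sqrt{n/T})$. ∎

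Define the deterministic, nondecreasing sequence
$$\kappa_\tau=\max\Big\{\lambda_0,\ \max_{s\le\tau,\,k}\big(\Gamma_s(k)-2g_s(k)\big)\Big\}.$$
Let $\mathcal E$ be the event that (i) and (ii) hold for all $n,C,S$ and for both of the following families:

- constant sequences $a_s=k$, with $\lambda=\kappa_\tau+\Gamma_\tau(k)$ for any $\tau$;
- the recommendations of any team's experts at any scale $\lambda=2^r\lambda_0$ with $0\le r\le2L$.

Then $\mathcal E\in\mathcal F$, and a union bound gives $\Pr(\mathcal E)\ge1-1/T$.

### B.3 Proof of Lemma 5

Work on $\mathcal E$.

**Accuracy of the pilot.** We show by induction on $\tau$ that, in every team,
$$|\hat g_\tau(k)-g_\tau(k)|,\ \ |\hat\Gamma_\tau(k)-\Gamma_\tau(k)|\ \le\ L^{-5}\big(\kappa_\tau+\Gamma_\tau(k)\big). \tag{5}$$
The case $\tau=0$ is trivial. Suppose (5) holds before $\tau$, and let $s\le\tau$. Then $\hat\Gamma_{s-1}(k)\le2(\kappa_{s-1}+\Gamma_{s-1}(k))\le2^L\lambda_0$, so some scale contains $k$. The smallest such scale gives, in every team,
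$$\mu_s(k)\ge\frac1{2K}\min\Big\{1,\frac{\lambda_0}{\hat\Gamma_{s-1}(k)}\Big\}\ge\frac{\lambda_0}{4K(\kappa_{s-1}+\Gamma_{s-1}(k))}. \tag{6}$$
Thus, for $\lambda=\kappa_\tau+\Gamma_\tau(k)$, no term up to step $\tau$ is dropped from $W_\lambda$. Adding (4) and Lemma 9(i) over the $H+1$ windows gives
$$|\hat X_\tau(k)-X_\tau(k)|\le L^{-6}\big(\kappa_\tau+\Gamma_\tau(k)\big)\le2L^{-6}\big(\kappa_\tau+g_\tau(k)\big).$$
The second bound implies $|\min\hat X_\tau-\min X_\tau|\le2L^{-6}\kappa_\tau$. This proves (5) for the gaps. It follows for their running maxima because the right side of (5) is nondecreasing in $\tau$.

**The base keeps up with recoveries.** Let $\theta_\tau$ be the team's base during step $\tau$, with $\theta_0=\lambda_0$. We show by induction that
$$\kappa_\tau\le\theta_\tau. \tag{7}$$
First observe that if (7) holds at a step where the test fires, then (5) turns the inequality in the test into statement (c). Gaps are at most $T$, so such a phase has base at most $2LT$.

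Now assume (7) before step $\tau$. By this observation, steps $1,\dots,\tau$ meet at most $H+2\le L/4$ phases. Take one of them, $(\tau_0,\tau_1]$, and let $\tau_0\le s<s'\le\min\{\tau_1,\tau\}$. Either $s=s'-1$, or the test did not fire at step $s'-1$. A true gap changes by at most $B\le L^{-18}\theta_\tau$ in one step. In both cases, (5) and the induction hypothesis give
$$g_s(k)-g_{s'}(k)\le\frac2L\big(\theta_\tau+\Gamma_\tau(k)\big).$$
Choose $s$ attaining $\Gamma_\tau(k)$, split $[s,\tau]$ at the phase boundaries, and add these inequalities:
$$\Gamma_\tau(k)-g_\tau(k)\le\tfrac12\big(\theta_\tau+\Gamma_\tau(k)\big).$$
This says $\Gamma_\tau(k)-2g_\tau(k)\le\theta_\tau$, which proves (7). Statements (a) and (c) follow.

**Proof of (b).** By (7), $\kappa_{\tau-1}\le\theta\le\lambda/2$. If $\Gamma_{\tau-1}(k)\le\lambda/2$, then (5) gives $\hat\Gamma_{\tau-1}(k)\le\lambda$. By (a), this applies to any arm with $g_{\tau-1}(k)=0$, so the fallback is not used.

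Conversely, if $\hat\Gamma_{\tau-1}(k)\le\lambda$, then (5) gives $\Gamma_{\tau-1}(k)\le3\lambda/2$. Hence $g_\tau(k)\le3\lambda/2+B\le2\lambda$, and (6) gives the bound on $\mu_\tau(k)$. ∎

### B.4 Proof of Lemma 6

Condition on $\mathcal F$ and assume $\mathcal E$. Fix a team, a phase and a scale $\lambda$. By Lemma 5(b), $W_\lambda=W$ for every expert and every window inside the phase.

**A reference run.** Run Algorithm 1 as in Algorithm 4, but with $\tilde\ell$ in place of $\hat\ell^c$ in the versions with $B2^h\le N$. This run is $\mathcal F$-measurable. Its scores satisfy $y=\mathbb E[y^c\mid\mathcal F]$ for every $c\ge1$.

By (4) and Lemma 9(i)–(ii), its window errors satisfy $\|\delta^h\|_\infty\le2\zeta\lambda\sqrt{B2^h/T}$. For each $h$, at most $T/(B2^h)$ of them occur in (2). Write $p_\tau$ for the distribution this run uses in step $\tau$, and regard $x_\tau$ as the vector $(x_\tau(a_\tau))_a$. Since $2\eta\le1/(16B)$, Lemma 2 gives
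$$\sum_\tau\Big[\langle p_\tau,x_\tau\rangle-\frac{\operatorname{Var}_{p_\tau}(x_\tau)}{16B}\Big]\le\min_a\sum_\tau x_\tau(a_\tau)+\frac{\lambda}{L^4}+\frac{\lambda}{L^7}. \tag{8}$$

The bracket equals the expectation of $f_\tau$ for two independent experts drawn from $p_\tau$. We show below that, in each step, the two experts selected by Algorithm 4 have law within $1/T$ of $p_\tau\otimes p_\tau$ in total variation. Since $|f_\tau|\le B$, this adds at most $1$ to (8) and proves the lemma. No independence between steps is needed.

**The sampler with exact inputs.** Fix a step. By Lemma 9(i)–(ii) and the last claim of Lemma 2,
$$\eta\|y^0-y\|_\infty\le4(H+1)\eta\zeta\lambda\le1/8.$$
Suppose each $u_c$ were replaced by its conditional mean $\bar u_c=\eta(y^0(a)-y(a))$, where $a$ is the proposal of its trial. The acceptance probability would be within $8^{-L}$ of $\frac12e^{\eta(y^0(a)-y(a))}$, which lies in $[1/3,2/3]$. With that exact probability, an accepted proposal has law $p_\tau$. The output would therefore be within $2L\,8^{-L}+2(2/3)^L\le1/(3T)$ of $p_\tau\otimes p_\tau$.

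**Reduction to a polynomial.** Condition also on the $2L$ proposals, and fix an event concerning the output. No clipping occurs for $u\in[-1/4,1/4]^M$, and each color belongs to exactly one trial. On this cube the probability of the event is thus a multilinear polynomial
$$F(u)=\sum_{I\subseteq[M]}F_I\prod_{c\in I}(u_c-\bar u_c),\qquad F_\emptyset=F(\bar u).$$
It takes values in $[0,1]$ on $\bar u+\{\pm1/8\}^M$. Averaging these values against products of signs gives $|F_I|\le8^{|I|}$.

By Lemma 9(iii) and the last claim of Lemma 2, $u$ leaves the cube with probability at most $2e^{L-L^4}$. The estimates involved are at most $QK$, and $\eta Q\le1$. So we always have $|u_c-\bar u_c|\le2KT$, and hence $|F(u)|\le(1+16KT)^M\le e^{2L^3}$. It follows that the true probability of the event is within $1/(3T)$ of $\mathbb EF(u)$.

**Dependence between colors.** It remains to compare $\mathbb EF(u)$ with $F(\bar u)$. Write
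$$u_c-\bar u_c=\sum_o(\xi_{c,o}-\bar\xi_{c,o}),$$
where $\xi_{c,o}$ is the contribution of the color-$c$ estimate of slot $o$, and $\bar\xi_{c,o}$ is its conditional mean. The coefficient $b_o$ of this estimate in $y^c(a)$ does not depend on $c$ or $a$.

A window with $n\le N$ contributes at most $3n/|C|\le54$ to the sum of squared coefficients of a provisional total. Hence $\|b\|_2\le2\sqrt{54(H+1)}$. Since $|\bar\xi_{c,o}|\le2\eta|b_o|$, we put
$$\beta:=2\eta\|b\|_2\le\eta L\le L^{-12}/\sqrt T.$$

A slot has at most one color, so $\xi_{c,o}\,\xi_{c',o}=0$ for $c\ne c'$. For a nonempty set $P$ of colors, expanding the product gives
$$\mathbb E\prod_{c\in P}(\xi_{c,o}-\bar\xi_{c,o})=(-1)^{|P|}\,(1-|P|)\prod_{c\in P}\bar\xi_{c,o}.$$
This vanishes when $|P|=1$. For $|P|\ge2$, its absolute values sum over $o$ to at most $(2\beta)^{|P|}$.

Now expand $\prod_{c\in I}(u_c-\bar u_c)$ over slots, and group the colors assigned to the same slot. Distinct slots are independent, and $I$ has at most $M^{|I|}$ partitions. The expectation is therefore zero for $|I|=1$, and at most $(2M\beta)^{|I|}$ in absolute value for $|I|\ge2$. There are at most $M^r$ sets $I$ of size $r$, so
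$$|\mathbb EF(u)-F(\bar u)|\le\sum_{r\ge2}(16M^2\beta)^r\le\frac1{3T}.$$
Averaging over the proposals and adding the three errors gives total variation at most $1/T$. ∎

### B.5 Proof of Theorem 3

Fix an agent and one of the two copies. By Lemma 4, the agent's expected loss in this copy is at most $\mathbb E\sum_\tau Y_\tau+O(\sigma^2L^2T/B)$, where
$$Y_\tau=\alpha\langle\mu_\tau,x_\tau\rangle+(1-\alpha)\sum_\lambda w(\lambda)\,\mathbb E\big[f_\tau(J_\tau^\lambda)\mid\mathcal F\big].$$
The error term is $O(L^2B)$ by (3). Since $Y_\tau\le B$, the complement of $\mathcal E$ contributes at most $1$.

On $\mathcal E$, consider a phase $(\tau_0,\tau_1]$ with base $\theta$, and put $R=\min X_{\tau_1}-\min X_{\tau_0}$. Each of its $L$ scales satisfies $\theta\le\lambda w(\lambda)\le2\theta$.

**Cost of exploration.** Fix $\lambda$, and let $q_\tau$ be uniform on $A_\tau^\lambda$. These sets shrink with $\tau$. Summation by parts and Lemma 5(b) give
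$$\begin{aligned}\sum_\tau\langle q_\tau,x_\tau\rangle-R&=\sum_\tau\langle q_\tau,g_\tau-g_{\tau-1}\rangle\\&\le2\lambda+2\lambda\sum_{\tau<\tau_1}\Big(1-\frac{|A_{\tau+1}^\lambda|}{|A_\tau^\lambda|}\Big)\le2\lambda(1+\ln K)\le L\lambda.\end{aligned}$$
Multiplying by $\alpha w(\lambda)$ and summing over the scales gives at most $2\theta/L^2$.

**Cost of the pairs.** Let $k^*$ minimize $X_{\tau_1}$. By Lemma 5(a), $\Gamma_{\tau_1}(k^*)\le\theta$. By Lemma 5(b), every scale has an expert that plays $k^*$ throughout the phase, with loss at most $R$. The errors in Lemma 6, weighted by $w$, sum to at most $2\theta/L^2$.

**Gain when the test fires.** Suppose $(k,s)$ ends the phase. Let $\lambda$ be the smallest scale that is at least $2\Gamma_{\tau_1}(k)$. Then $\lambda\le4(\theta+\Gamma_{\tau_1}(k))$.

Consider the expert that plays a minimizer of $X_s$ up to step $s$ and plays $k$ afterwards. By Lemma 5(a)–(b), none of its recommendations in the phase is replaced at this scale. By Lemma 5(c), its loss is at most
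$$\min X_s-\min X_{\tau_0}+X_{\tau_1}(k)-X_s(k)=R-\big(g_s(k)-g_{\tau_1}(k)\big)\le R-\frac\lambda{8L}.$$
Using this expert at scale $\lambda$ improves the bound by at least $(1-\alpha)w(\lambda)\lambda/(8L)\ge\theta/(16L)$.

**Summing over phases.** We have shown that
$$\sum_{\tau=\tau_0+1}^{\tau_1}Y_\tau\le R+\frac{4\theta}{L^2}-\frac\theta{16L}\,\mathbb 1\{\text{the test ends the phase}\}.$$
For $L\ge128$, the negative term covers the cost $8\theta/L^2$ of the next phase. The values $R$ telescope, so
$$\sum_\tau Y_\tau\le\min X_{T/(2B)}+\frac{4\lambda_0}{L^2}.$$
Finally, the minimal losses of the two copies sum to at most the loss of the best arm over all rounds. Including the idle block, $\mathrm{Reg}_T\le8L^{16}B+O(L^2B)$. ∎

## Appendix C. Omitted Details in Section 5

We prove Theorem 8 one term at a time. In each case we bound the average regret over a random instance, so some fixed instance attains the bound. The first two arguments are standard (Auer et al., 2002; Seldin et al., 2014). The last adapts the delay construction used by Yi and Vojnović (2023).

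**The term $\sqrt T$.** Give every agent the loss vector $(\xi_t,1-\xi_t,1,\dots,1)$, where the $\xi_t$ are independent fair bits. Every agent has expected loss at least $T/2$. The better of the first two arms has expected loss $T/2-\Omega(\sqrt T)$.

**The term $\sqrt{KT/N}$.** Give all agents the same table of independent Bernoulli losses. A uniformly random arm has mean $1/2-\varepsilon$, and the others have mean $1/2$. The network observes at most $NT$ entries. Compare with the table in which all means are $1/2$. By the chain rule and Pinsker's inequality, a fixed agent plays the special arm in an expected fraction at most $1/K+O(\varepsilon\sqrt{NT/K})$ of the rounds. Taking $\varepsilon$ to be a small multiple of $\min\{1,\sqrt{K/(NT)}\}$ gives regret $\Omega(\varepsilon T)$. This proves (i).

**The term $\sqrt K$ on the path.** Give a uniformly random arm loss $0$ and all other arms loss $1$, at every node and in every round. Fix an agent $i$, and let $t=\min\{T,\lfloor\sqrt{K/2}\rfloor\}$. At most $t^2$ slots $(s,j)$ satisfy $\operatorname{dist}(i,j)\le t-s$.

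Run the algorithm with the same coins on the all-ones table. With probability at least $1/2$, none of these slots plays the special arm in that run. By induction on time, the two runs then agree on these slots. Agent $i$ therefore has expected regret at least $t/2$.

**The term $\sigma\sqrt T$ on the path.** The preceding instances are balanced for every $\sigma$, so we may assume $\sigma^2\ge18$. Let $r=\min\{T,\lfloor\sigma^2/18\rfloor\}\le N/18$. Give the first $r$ nodes zero losses. Give all other nodes the vector $(\xi,1-\xi,1,\dots,1)$, where the fair bit $\xi$ is redrawn at the start of each epoch of $r$ rounds. Use zero losses in an incomplete final epoch.

For a cell $C\ne V$ of $\mathcal C_n$, the error in (1) is at most
$$\min\{1,r/|C|\}\le\sqrt{18r/n}\le\sigma/\sqrt n,$$
so the instance is $\sigma$-balanced.

The first node is at distance $r$ from every nonzero loss. Its plays in an epoch are therefore independent of that epoch's bit. Since $1-r/N\ge1/2$, the argument for the term $\sqrt T$, applied to epochs, gives expected regret
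$$\Omega\big(r\sqrt{\lfloor T/r\rfloor}\big)=\Omega\big(\min\{T,\sigma\sqrt T\}\big).$$
Taking the largest of the four bounds proves (ii). ∎
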